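\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eqd}{\overset{d}{=}}

\begin{document}
\title{\normalsize\bfseries EXISTENCE OF THE LONG--MEMORY OPERATOR IN FUNCTIONAL TIME SERIES, AND THE FAILURE OF THE HUDSON--MASON AND SHARPE THEOREMS IN HILBERT SPACE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Models of Long Range Dependence (LRD) for functional time series start from a long--memory operator. In finite dimension this is justified by the Hudson--Mason theorem: every proper, stochastically continuous, operator self--similar process has an exponent. We show that this theorem, and Sharpe's theorem on operator--stable laws, fail in every infinite--dimensional separable Hilbert space. A full, stochastically continuous, operator self--similar process has an exponent if and only if, in some equivalent Hilbert norm, it has scaling operators with $\log\|B_c^{\pm1}\|=O(\log c)$ along a sequence $c\downarrow1$. Self--adjoint scaling operators force a bounded self--adjoint exponent. For stationary sequences satisfying an invariance principle and a uniform integrability condition, an exponent yields an operator power law for local averages of the spectral density. The rate $\log c$ cannot be relaxed, even for Gaussian processes with stationary LRD increments. Finally, we construct an operator self--similar L\'evy process, and a finite--variance analogue with LRD increments, whose scaling operators cannot be chosen to form a one--parameter group, even after enlarging the state space.
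\end{abstract}

\section{Introduction}

LRD in a real--valued time series is described by a power law, in the covariances or in the spectral density (see, e.g., \cite{Beran}). The choice of a power is dictated by Lamperti's theorem \cite{Lamperti}: a nondegenerate, stochastically continuous limit of normalized partial sums is self--similar, and its scaling factors are powers. For vector processes the scaling factors are matrices \cite{Laha},
\begin{equation}\label{oss}
\{Z(ct),\ t\geq0\}\eqd\{B_cZ(t),\ t\geq0\},\qquad c>0 .
\end{equation}
Hudson and Mason \cite{HM} proved that, for a proper and stochastically continuous process, one can always take $B_c=c^{\Ex}$ for some matrix $\Ex$, called an exponent. The case of L\'evy processes is Sharpe's earlier theorem on operator--stable laws \cite{Sharpe}. The spectral theory of operator fractional Brownian motion is built on such exponents (see \cite{DP}, and \cite{DMP} for random fields).

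In the functional setting, the exponent is part of the model. Linear processes with operator power coefficients, and their operator self--similar limits, are studied in \cite{RS}; \cite{CR}; \cite{Duker}. Sample autocovariance operators are treated in \cite{DZ}, and fractional integration of operator order in \cite{DR}. Ruiz--Medina \cite{RM} formulates LRD in the spectral domain. There, the spectral density operator is assumed to behave at zero frequency like $\mathcal{M}_\omega|\omega|^{-\A}$, with $\mathcal{M}_\omega$ slowly varying and with a bounded self--adjoint long--memory operator $\A$. The decay of the covariances is deduced from this assumption, and $\A$ is estimated in a parametric family.

This leaves the converse question: does the scaling behavior of a functional time series force a long--memory operator to exist? The closest result known to us is due to Matache and Matache \cite{MM}. They obtain an exponent for proper Hilbert--valued processes whose scaling operators are positive and commute, and they give Banach space results under conditions on the mean function. Krakowiak \cite{Krak} extends Sharpe's theorem to Banach spaces under a compactness hypothesis on the norming operators. To our knowledge, it has not been decided whether additional hypotheses are needed. The difficulty is that $B_c$ in (\ref{oss}) is determined only up to a symmetry of the law of $Z$, and in infinite dimension the symmetry group need not be compact.

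This paper settles the question for full, stochastically continuous processes in a separable Hilbert space. Theorem \ref{thexist} shows that an exponent exists if and only if $\log\|B_c^{\pm1}\|=O(\log c)$ for some scaling operators along a sequence $c\downarrow1$, in some equivalent Hilbert norm. An exponent exists, in particular, if the symmetry group is bounded or if the $B_c$ are normal. If the $B_c$ are self--adjoint, it can be taken bounded and self--adjoint, so the commutativity hypothesis of \cite{MM} is not needed. Theorem \ref{thspec} applies this to partial sums whose norming operators have bounded ratios. Under stationarity and uniform integrability, it derives from an exponent a locally averaged, noncommutative form of the power law postulated in \cite{RM}.

The main results are negative. Theorem \ref{thgauss} shows that, if $\log c$ is replaced by any rate of larger order, there is a Gaussian process with stationary LRD increments which satisfies (\ref{oss}) at that rate and has no exponent, bounded or unbounded. Its scaling operators cannot even be chosen weakly continuous in $c$. This process acquires an exponent when the state space is enlarged. Theorem \ref{thpois} gives a L\'evy process, and a finite--variance process with LRD increments, for which no enlargement helps. They satisfy (\ref{oss}) with commuting operators, but no choice of scaling operators obeys $B_{ab}=B_aB_b$.

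The obstruction in Theorem \ref{thgauss} is the winding number of a determinant, an idea taken from the work of Exel and Loring \cite{EL} on Voiculescu's almost commuting unitaries \cite{Voi}. Theorem \ref{thpois} is suggested by the fact that an autoregressive equation with independent noise needs a logarithmic moment to have a stationary solution (see \cite{BL}), whereas modulo $2\pi$ it needs none. It is known that one--parameter subgroups need not lift along quotient maps of general topological groups (see \cite{HofM}). What has to be shown here is that this can happen for the group of \emph{all} scaling operators of a process.

The paper is organized as follows. Section \ref{prem} contains definitions and two lemmas. Section \ref{secpos} gives the existence results and their spectral consequence. Sections \ref{secgauss} and \ref{secpois} contain the two constructions. Section \ref{final} gives some final comments.

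\section{Preliminaries}\label{prem}

Let $H$ be a real separable Hilbert space, $\widetilde H$ its complexification, and $\mathcal{L}(H)$ the space of bounded linear operators on $H$. For an invertible $B\in\mathcal{L}(H)$, put
$$\kappa(B)=\max\{\|B\|,\|B^{-1}\|\}.$$
Then $\kappa(B)\geq1$ and $\kappa(BC)\leq\kappa(B)\kappa(C)$. Equality and convergence in law of processes refer to finite--dimensional distributions. The letter $K$ denotes a positive constant which may change from one occurrence to another.

An $H$--valued process $Z=\{Z(t),\ t\geq0\}$ is \emph{full} if there is no $g\neq0$ such that $\langle Z(t),g\rangle=0$ a.s.\ for every $t$. It is \emph{proper} if $\langle Z(t),g\rangle$ is nondegenerate for all $t>0$ and $g\neq0$. Our positive results assume only fullness, and our counterexamples are proper.

For $c>0$, let $\G_c$ be the set of invertible $B\in\mathcal{L}(H)$ such that $Z(c\,\cdot)\eqd BZ$. Its elements are the \emph{scaling operators} of ratio $c$. Clearly $\G_a\G_b\subseteq\G_{ab}$ and $\G_c^{-1}=\G_{1/c}$. The group $\G_1$ is the \emph{symmetry group}. The process is \emph{operator self--similar} if $\G_c\neq\varnothing$ for all $c>0$.

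An \emph{exponent} of $Z$ is the generator $\Ex$, possibly unbounded, of a strongly continuous group $\{e^{\tau\Ex},\ \tau\in\R\}$ such that $c^{\Ex}:=e^{(\log c)\Ex}\in\G_c$ for all $c>0$. The corresponding \emph{long--memory operator} is
$$\A=2\Ex-I,\qquad\mbox{so that}\quad c^{\A/2}=c^{-1/2}c^{\Ex}.$$

\subsection{Preliminaries on groups of scaling operators}

The first lemma is a convergence of types statement for bounded operator sequences (cf.\ \cite{LS}).

\begin{lemma}\label{lemtypes}
Let $Z$ and $Z'$ be full. Suppose that $Z_n\to Z$ and $C_nZ_n\to Z'$ in law, with $\sup_n\kappa(C_n)<\infty$. Then there is an invertible $C$ with $CZ\eqd Z'$ such that, along a subsequence, $C_n\to C$ and $C_n^{-1}\to C^{-1}$ strongly.
\end{lemma}

\begin{proof}
Let $\kappa(C_n)\leq K$, and pass to a subsequence along which $C_n\to C$ in the weak operator topology. Convergence in law on a separable metric space is uniform over uniformly bounded, uniformly Lipschitz test functions. Hence $C_nZ\to Z'$ in law.

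Fix $t$, and let $\Pi_m$ be finite--rank orthogonal projections increasing to $I$. The sequence $(C_n-C)Z(t)$ is tight. Therefore $(I-\Pi_m)(C_n-C)Z(t)\to0$ in probability as $m\to\infty$, uniformly in $n$. For fixed $m$, $\Pi_m(C_n-C)Z(t)\to0$ pointwise. Thus $(C_n-C)Z(t)\to0$ in probability.

If $x$ belongs to the support of the law of $Z(t)$, the event $\|Z(t)-x\|<\varepsilon$ has positive probability. It follows that $\limsup_n\|(C_n-C)x\|\leq(1+2K)\varepsilon$ for every $\varepsilon>0$. By fullness, these points $x$, with $t\geq0$, span a dense subspace. So $C_n\to C$ strongly, and $CZ\eqd Z'$. The same argument applied to $C_n^{-1}$ and $C_nZ_n$ gives a strong limit of $C_n^{-1}$ along a further subsequence, and this limit is the inverse of $C$.
\end{proof}

Let $Z$ be full and stochastically continuous. Taking $Z_n=Z$ in Lemma \ref{lemtypes} shows that, for all $a,K>0$,
\begin{equation}\label{compact}
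\{(\tau,B):\ |\tau|\leq a,\ B\in\G_{e^\tau},\ \kappa(B)\leq K\}\quad\mbox{is compact}.
\end{equation}
Here operators carry the strong topology. On sets where $\kappa$ is bounded, this topology is metrizable, and multiplication and inversion are continuous.

\begin{lemma}\label{lemlift}
Let $Z$ be full and stochastically continuous. Suppose that $0<\tau_n\to0$, $B_n\in\G_{e^{\tau_n}}$, and $\kappa(B_n^k)\leq K$ for all $n$ and all integers $k$ with $|k|\tau_n\leq1$. Then $Z$ has an exponent. If every $B_n$ is positive and self--adjoint, then $Z$ has a bounded self--adjoint exponent.
\end{lemma}

\begin{proof}
We may assume $\tau_n\leq1$. Submultiplicativity gives $\kappa(B_n^k)\leq K^{2|k|\tau_n+1}$ for all $k\in\mathbb{Z}$. Let
$$\mathcal{C}=\{(\tau,B):\ B\in\G_{e^\tau},\ \kappa(B)\leq K^{2|\tau|+1}\}.$$
By (\ref{compact}) and lower semicontinuity of the norm, each part $\{|\tau|\leq a\}$ of $\mathcal{C}$ is compact.

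Fix a free ultrafilter on $\mathbb{N}$. Let $\Gamma_0\subseteq\mathcal{C}$ be the set of limits along it of the sequences $(k_n\tau_n,B_n^{k_n})$, where $k_n\in\mathbb{Z}$ and $k_n\tau_n$ is bounded. Then $\Gamma_0$ is an abelian group under $(\tau,B)(\tau',B')=(\tau+\tau',BB')$. Its projection on the first coordinate is onto $\R$, because $\tau_n\to0$. Its closure $\Gamma$ in $\mathcal{C}$ is a locally compact abelian group, generated by the compact set $\Gamma\cap\{|\tau|\leq1\}$.

Every compactly generated locally compact abelian group is topologically isomorphic to $\R^p\times\mathbb{Z}^q\times\Gamma_1$ with $\Gamma_1$ compact \cite[Theorem 9.8]{HR}. The continuous homomorphism $(\tau,B)\mapsto\tau$ vanishes on $\Gamma_1$. It does not vanish on $\R^p$, since its range is uncountable. A suitably parametrized line in $\R^p$ is therefore a continuous homomorphism $\tau\mapsto(\tau,T_\tau)\in\Gamma$. The generator of $\{T_\tau\}$ is an exponent.

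If the $B_n$ are positive and self--adjoint, so are all the operators in $\Gamma$. Uniqueness of positive roots and continuity give $T_\tau=T_1^\tau$. The exponent is then $\log T_1$, which is bounded and self--adjoint.
\end{proof}

\section{Existence of the long--memory operator}\label{secpos}

\begin{theorem}\label{thexist}
Let $Z$ be full, stochastically continuous and operator self--similar.
\begin{itemize}
\item[(i)] $Z$ has an exponent if and only if, for some equivalent Hilbert norm on $H$, there are $1<c_n\to1$ and $B_n\in\G_{c_n}$ such that
\begin{equation}\label{lip}
\log\kappa(B_n)=O(\log c_n).
\end{equation}
\item[(ii)] If $\G_1$ is bounded in $\mathcal{L}(H)$, then $Z$ has an exponent.
\item[(iii)] If $1<c_n\to1$ and each $\G_{c_n}$ contains a normal operator, then $Z$ has an exponent. If these operators are self--adjoint, then $Z$ has a bounded self--adjoint exponent.
\end{itemize}
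\end{theorem}

\begin{proof}
(i) Condition (\ref{lip}) gives $\kappa(B_n^k)\leq c_n^{K|k|}$, so Lemma \ref{lemlift} applies. Conversely, let $\Ex$ be an exponent, with $\|e^{\tau\Ex}\|\leq Ke^{b|\tau|}$. Then
$$|x|^2=\int_{\R}e^{-2(b+1)|s|}\|e^{s\Ex}x\|^2ds$$
defines an equivalent Hilbert norm, and $|e^{\tau\Ex}x|\leq e^{(b+1)|\tau|}|x|$ for all $\tau\in\R$.

(ii) By (\ref{compact}), the sets $\{\tau:\ \kappa(B)\leq m\mbox{ for some }B\in\G_{e^\tau}\}$, $m\in\mathbb{N}$, are closed. They cover $\R$, so one of them contains an interval, by Baire's theorem. Taking quotients and powers, we find $K$ such that each $\G_{e^\tau}$ with $|\tau|\leq1$ contains an operator $B$ with $\kappa(B)\leq K$. Since $\G_{e^\tau}=B\G_1$, the function $\kappa$ is bounded on $\bigcup_{|\tau|\leq1}\G_{e^\tau}$. Lemma \ref{lemlift} applies to any $B_n\in\G_{e^{1/n}}$.

(iii) Fix $B_0\in\G_e$ and put $b=\log\kappa(B_0)$. For $t\geq0$ and $s\in\R$,
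$$Z(e^st)\eqd B_0^{\lfloor s\rfloor}Z(e^{s-\lfloor s\rfloor}t).$$
By stochastic continuity, the family $\{e^{-b|s|}\|Z(e^st)\|,\ s\in\R\}$ is thus bounded in probability.

Let $B\in\G_{e^\tau}$ be normal, let $r>e^{b|\tau|}$, and let $P$ be the spectral projection of $(B^*B)^{1/2}$ for $[r,\infty)$. For $k\geq1$,
$$r^k\|PZ(t)\|\leq\|(B^*B)^{k/2}Z(t)\|=\|B^kZ(t)\|\eqd\|Z(e^{k\tau}t)\|.$$
Letting $k\to\infty$ gives $PZ(t)=0$ a.s.\ for every $t$, so $P=0$. The same applies to $B^{-1}$. Hence $\kappa(B)\leq e^{b|\tau|}$, and (\ref{lip}) holds. In the self--adjoint case, apply Lemma \ref{lemlift} to the squares of the given operators.
\end{proof}

\begin{remark}
In finite dimension $\G_1$ is bounded. Otherwise there would be $B_n\in\G_1$ with $\|B_n\|\to\infty$, and a limit point $C\neq0$ of $B_n/\|B_n\|$ would satisfy $CZ=0$. Thus (ii) contains the Hudson--Mason theorem for processes satisfying (\ref{oss}).
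\end{remark}

\subsection{LRD characterization in the spectral domain}

Let $\{X_k,\ k\geq1\}$ be an $H$--valued sequence, with partial sums $S_n$ and $S_0=0$.

\medskip
\noindent\textbf{Assumption I}. There are invertible $N_n\in\mathcal{L}(H)$, with
$$\sup\{\|N_m^{-1}N_n\|:\ 1/2\leq m/n\leq2\}<\infty,$$
such that $Z_n(t)=N_n^{-1}S_{\lfloor nt\rfloor}$ converges in law to a full, stochastically continuous process $Z$.

\medskip
\noindent\textbf{Assumption II}. The sequence is strictly stationary, with zero mean and finite second moment. It has a spectral density operator $\F_\omega$ on $\widetilde H$, so that $E[X_{k+j}\otimes X_k]=\int_{-\pi}^{\pi}e^{ij\omega}\F_\omega d\omega$. The family $\{\|Z_n(t)\|^2:\ n\geq1,\ 0\leq t\leq1\}$ is uniformly integrable.
\medskip

Neither assumption involves a power law.

\begin{theorem}\label{thspec}
Under \textbf{Assumption I}, the following statements hold.
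\begin{itemize}
\item[(i)] $Z$ is operator self--similar.
\item[(ii)] If $\kappa(N_n^{-1}N_{n+1})\leq1+K/n$ for all $n$, then $Z$ has an exponent. If the $N_n$ are self--adjoint and commute, then $Z$ has a bounded self--adjoint exponent.
\item[(iii)] Suppose that \textbf{Assumption II} also holds and that $Z$ has an exponent, with long--memory operator $\A$. Then there is a non--negative trace class operator $\mathcal{M}$ on $\widetilde H$ such that, for $0<a<b$,
$$n^2\int_{a/n}^{b/n}N_n^{-1}\F_\omega(N_n^{-1})^*d\omega\ \longrightarrow\ \int_a^b\xi^{-\A/2}\mathcal{M}\,(\xi^{-\A/2})^*d\xi$$
in the weak operator topology. Moreover $\mathcal{M}\neq0$, unless $Z(t)=tZ(1)$ a.s.\ for every $t$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) For a rational $c=p/q\in[1,2]$, we have $Z_{qn}(c\,\cdot)=N_{qn}^{-1}N_{pn}Z_{pn}$. By Lemma \ref{lemtypes}, the sequence $N_{qn}^{-1}N_{pn}$ has a strong limit point $B_c\in\G_c$, and $\kappa(B_c)$ is bounded uniformly in $c$. By (\ref{compact}), $\G_c\neq\varnothing$ for all real $c\in[1,2]$, and hence for all $c>0$.

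(ii) Under the first condition, the operators just constructed satisfy
$$\kappa(B_c)\leq\lim_{n\to\infty}\prod_{k=qn}^{pn-1}(1+K/k)=c^K.$$
Under the second, they are self--adjoint. Theorem \ref{thexist} gives both claims.

(iii) By stationarity, uniform integrability extends to every bounded time interval. So the covariances of $Z_n$ are locally uniformly bounded and converge to those of $Z$, and $Z$ is mean--square continuous. It has stationary increments, first at rational times and then by continuity.

By the spectral theorem for processes with stationary increments (see \cite{Yaglom}), for each $g\in\widetilde H$ there is a unique measure $\mu^g$ on $\R$, integrating $(1+\xi^2)^{-1}$, such that
\begin{equation}\label{specrep}
E\left[\langle Z(t),g\rangle\overline{\langle Z(s),g\rangle}\right]=\int_{\R}\frac{(e^{it\xi}-1)(e^{-is\xi}-1)}{\xi^2}\,\mu^g(d\xi).
\end{equation}
The integrand is read as $ts$ at $\xi=0$. Polarization gives an operator measure $\mu$ with $\mu^g=\langle\mu(\cdot)g,g\rangle$. Its trace is locally finite, because
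$$\int_{\R}\frac{2}{\xi^2}\Big(1-\frac{\sin\xi}{\xi}\Big)\operatorname{tr}\mu(d\xi)=\int_0^1E\|Z(t)\|^2dt<\infty.$$
In particular, $\mu$ has a trace class density with respect to its trace.

Uniqueness in (\ref{specrep}) gives $c^2\mu(\Delta/c)=c^{\Ex}\mu(\Delta)(c^{\Ex})^*$ for bounded Borel sets $\Delta$. Hence the locally finite operator measure $\xi^{-2}\xi^{\Ex}\mu(d\xi)(\xi^{\Ex})^*$ on $(0,\infty)$ is invariant under dilations. It must equal $\mathcal{M}\,d\xi/\xi$, where $\mathcal{M}$ is its value on $[1,e]$. That is,
\begin{equation}\label{power}
\mu(d\xi)=\xi^{-\A/2}\mathcal{M}\,(\xi^{-\A/2})^*d\xi,\qquad\xi>0.
\end{equation}
If $\mathcal{M}=0$, then $\mu$ is concentrated at zero, since $Z$ is real. In that case $Z(t)=tZ(1)$.

It remains to prove the convergence. Let $\mu_n^g$ be the measure on $[-\pi n,\pi n]$ with density $n\langle N_n^{-1}\F_{\xi/n}(N_n^{-1})^*g,g\rangle$. For $\varphi\in C_c^\infty(0,\infty)$, put
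$$\widehat\varphi(\xi)=\int\varphi(t)e^{it\xi}dt,\qquad\widehat\varphi_n(\xi)=\frac1n\sum_k\varphi(k/n)e^{ik\xi/n},$$
$$I_n(\varphi)=\sum_k\varphi(k/n)\langle N_n^{-1}X_k,g\rangle=-\int\varphi'(t)\langle Z_n(t),g\rangle dt.$$
For $s\geq0$ and $s_n=\lfloor ns\rfloor/n$, dominated convergence and (\ref{specrep}) give
$$\int e^{is_n\xi}|\widehat\varphi_n|^2d\mu_n^g=E\left[I_n(\varphi(\cdot-s_n))\overline{I_n(\varphi)}\right]\longrightarrow\int e^{is\xi}|\widehat\varphi|^2d\mu^g.$$
The functions $\varphi^{(n)}=n\{\varphi(\cdot-1/n)-\varphi\}$ have uniformly bounded derivatives and supports. Since $n|e^{i\xi/n}-1|\geq2|\xi|/\pi$ for $|\xi|\leq\pi n$,
$$\int\xi^2|\widehat\varphi_n|^2d\mu_n^g\leq\frac{\pi^2}{4}E|I_n(\varphi^{(n)})|^2\leq K.$$
So $s_n$ may be replaced by $s$, and L\'evy's continuity theorem shows that $|\widehat\varphi_n|^2\mu_n^g\to|\widehat\varphi|^2\mu^g$ weakly. Now $\widehat\varphi_n\to\widehat\varphi$ locally uniformly, and $\varphi$ can be chosen so that $\widehat\varphi$ has no zero in $[0,b+1]$. By (\ref{power}), $\mu^g$ has no atom at $a$ or $b$. Hence $\mu_n^g([a,b])\to\mu^g([a,b])$, which is the claim.
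\end{proof}

\begin{remark}\label{remincr}
Let $Z$ be full, centered and mean--square continuous, with $Z(0)=0$ and stationary increments. Suppose that there are $B_c\in\G_c$ and $h>0$ with $\sup_c\kappa(c^{-h}B_c)<\infty$. Then $X_k=Z(k)-Z(k-1)$ satisfies \textbf{Assumption I} with $N_n=B_n$, because $Z_n\eqd Z(\lfloor n\,\cdot\rfloor/n)$. It also satisfies \textbf{Assumption II}, provided it has a spectral density. This covers both finite--variance processes constructed below.
\end{remark}

\section{A Gaussian LRD process without exponent}\label{secgauss}

The next result shows that the rate in (\ref{lip}) cannot be weakened.

\begin{theorem}\label{thgauss}
Let $\dim H=\infty$ and $h\in(1/2,1)$. Let $\rho:(0,\infty)\to(0,1]$ be nondecreasing, with $\rho(\tau)/\tau\to\infty$ as $\tau\downarrow0$. There is a proper, centered Gaussian process $Z$ in $H$, with continuous paths and stationary increments, which has the following properties.
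\begin{itemize}
\item[(i)] For every $c\neq1$ there is $B_c\in\G_c$ with $\kappa(c^{-h}B_c)\leq1+\rho(|\log c|)$.
\item[(ii)] No selection $c\mapsto B'_c\in\G_c$ is weakly continuous on a nondegenerate interval. In particular, $Z$ has no exponent.
\item[(iii)] The spectral density operator of $X_k=Z(k)-Z(k-1)$ satisfies $\|\F_\omega\|\asymp|\omega|^{1-2h}$ as $\omega\to0$. For every $c>0$ there is an invertible $T_c\in\mathcal{L}(H)$ such that
\begin{equation}\label{rv}
\|\F_{\omega/c}-T_c\F_\omega T_c^*\|=o(\|\F_\omega\|),\qquad\omega\to0,
\end{equation}
but no such family has the form $T_c=c^{\A/2}$, with $\A$ the generator of a strongly continuous group on $H$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Construction.} For $n\geq1$, choose an integer $d_n\geq1$ such that $\rho(\tau)\geq n\tau$ for $0<\tau\leq\pi/(2d_n)$. Identify $H$ with $\bigoplus_{n\geq1}\C^{d_n}$, regarded as a real Hilbert space. Index the coordinates of the $n$th block by $j\in\mathbb{Z}/d_n\mathbb{Z}$. In this block, let $P_n$ be the orthogonal projection onto the real subspace
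$$\{z\in\C^{d_n}:\ z_j\in e^{i\pi j/d_n}\R\ \mbox{ for all }j\}.$$
Define block diagonal self--adjoint operators $J$ and $G(s)$, $s\in\R$, by
$$J_n=\varepsilon_n\{P_n+n(I-P_n)\},\qquad G_n(s)z=z+\frac{e^{2is}}{n+1}\,\overline z,$$
where $\varepsilon_n>0$ and $\sum_n\varepsilon_n^2n^2d_n<\infty$. Then $J$ is injective and Hilbert--Schmidt. The function $G$ has period $\pi$ and mean $I$, and
\begin{equation}\label{Gprop}
\tfrac12I\leq G(s)\leq\tfrac32I,\qquad e^{i\tau}G(s)e^{-i\tau}=G(s+\tau).
\end{equation}

Let $Z$ be the centered Gaussian process whose spectral measure in (\ref{specrep}) has the real, even density
$$f(\xi)=|\xi|^{1-2h}\,J\,G(-\log|\xi|)\,J.$$
It is a sequence of independent bivariate operator fractional Brownian motions. By (\ref{Gprop}), the covariance operator of $Z(t)$ lies between two positive multiples of $t^{2h}J^2$. So $Z$ takes values in $H$, is proper, and has a continuous version.

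An invertible $B$ belongs to $\G_c$ if and only if $Bf(\xi)B^*=cf(\xi/c)$ for all $\xi\neq0$. With $c=e^\tau$ and $B=c^hW$, this reads
\begin{equation}\label{Weq}
WJG(s)JW^*=JG(s+\tau)J,\qquad s\in\R.
\end{equation}

\emph{Proof of (i).} In the $n$th block, write $\tau=\pi k/d_n+\theta$, with $k\in\mathbb{Z}$ and $|\theta|\leq\min\{|\tau|,\pi/(2d_n)\}$. Let $(Oz)_j=z_{j-k}$, and put $W_n=J_ne^{i\tau}OJ_n^{-1}$. Since $O$ commutes with $G_n(s)$, equation (\ref{Weq}) holds in this block.

The orthogonal operator $e^{i\pi k/d_n}O$ preserves the range of $P_n$, so it commutes with $J_n$. Thus $W_n$ is the product of $J_ne^{i\theta}J_n^{-1}$ and an orthogonal operator. Since $\|J_n\|\|J_n^{-1}\|=n$,
$$\kappa(W_n)\leq1+n|\theta|\leq1+\rho(|\tau|).$$
Take $B_c=c^h\bigoplus_nW_n$.

\emph{Proof of (ii).} We first determine the form of an arbitrary invertible solution $W$ of (\ref{Weq}). Averaging over $s$ gives $WJ^2W^*=J^2$. Hence $Jg\mapsto JW^*g$ is an isometry with dense domain and dense range. It extends to an orthogonal operator $U^*$, and
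$$WJ=JU,\qquad UG(s)U^*=G(s+\tau).$$
The operator $(G(s)-I)^2$ equals $(n+1)^{-2}I$ on the $n$th block, for every $s$. It commutes with $U$, so $U$ is block diagonal. In each block, $e^{-i\tau}U$ commutes with all the $G_n(s)$, hence with $z\mapsto\overline z$ and $z\mapsto i\overline z$. It is therefore complex linear, with a real matrix. We have shown that $W$ is block diagonal, with blocks
\begin{equation}\label{Wform}
J_ne^{i\tau}OJ_n^{-1},\qquad O\mbox{ a real orthogonal }d_n\times d_n\mbox{ matrix}.
\end{equation}

Suppose that $\tau\mapsto W_\tau$ is a weakly continuous family of invertible solutions on $[\tau_0,\tau_1]$, with $\tau_0<\tau_1$. By uniform boundedness, $\|W_\tau\|\leq K$ there. Fix $n>2K$, and let $U_\tau=e^{i\tau}O_\tau$ be given by (\ref{Wform}) in the $n$th block. It is continuous in $\tau$, and
$$n\|(I-P_n)U_\tau P_n\|=\|(I-P_n)J_nU_\tau J_n^{-1}P_n\|\leq K.$$
Orthogonal projections $P,P'$ of the same finite rank satisfy $\|P'-P\|=\|(I-P)P'\|$. Hence $\|U_\tau P_nU_\tau^{-1}-P_n\|\leq K/n$.

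The reflection $R=2P_n-I$ is given by $Rz=\Theta\overline z$, with $\Theta=\operatorname{diag}(e^{2\pi ij/d_n})$. Therefore
$$V_\tau=U_\tau RU_\tau^{-1}R=e^{2i\tau}O_\tau\Theta O_\tau^{-1}\Theta^{-1}$$
is a complex unitary matrix, with $\|V_\tau-I\|\leq2K/n<1$ and $\det V_\tau=e^{2id_n\tau}$. Using the principal logarithm, $\operatorname{Im}\operatorname{tr}\log V_\tau$ is continuous in $\tau$ and congruent to $2d_n\tau$ modulo $2\pi$. Its increment over $[\tau_0,\tau_1]$ is thus $2d_n(\tau_1-\tau_0)$. Its absolute value is at most $\pi Kd_n/n$. Hence $\tau_1-\tau_0\leq\pi K/n$, which is false for large $n$.

\emph{Proof of (iii).} We have
$$\F_\omega=|e^{i\omega}-1|^2\sum_{j\in\mathbb{Z}}\frac{f(\omega+2\pi j)}{(\omega+2\pi j)^2}.$$
By (\ref{Gprop}), $(1-K\omega^2)f(\omega)\leq\F_\omega\leq(1+K\omega^2)f(\omega)$. This gives the order of $\|\F_\omega\|$, and it gives (\ref{rv}) with $T_c=c^{-1/2}B_c$.

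Conversely, let an invertible $T_c$ satisfy (\ref{rv}). Take $\omega=\xi e^{-\pi k}$, multiply by $|\omega|^{2h-1}$, and let $k\to\infty$. Periodicity of $G$ yields $f(\xi/c)=T_cf(\xi)T_c^*$, that is, $c^{1/2}T_c\in\G_c$. By (ii), $c\mapsto T_c$ is not weakly continuous.
\end{proof}

\begin{remark}\label{remnorm}
This obstruction depends on the norm of $H$. The image of $Z$ under the bounded injective operator $\bigoplus_n\varepsilon_nJ_n^{-1}$ has the exponent $z\mapsto(h+i)z$.
\end{remark}

\section{Processes without exponent in any larger state space}\label{secpois}

The sets $\G_c$ are defined in the same way for processes with values in a Banach space.

\begin{theorem}\label{thpois}
Let $\dim H=\infty$ and $h\in(1/2,1)$. There are commuting invertible operators $B_c$, $c>0$, with $\kappa(c^{-h}B_c)\leq6$, and two proper $H$--valued processes satisfying (\ref{oss}) with these operators:
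\begin{itemize}
\item[(a)] a symmetric L\'evy process $L$;
\item[(b)] a centered process $Z$ with stationary increments and covariance
$$E[Z(t)\otimes Z(s)]=\tfrac12\left(t^{2h}+s^{2h}-|t-s|^{2h}\right)\Sigma,$$
where $\Sigma$ is injective and of trace class.
\end{itemize}
Let $J$ be any bounded injective linear map from $H$ into a separable Banach space. Then neither $JL$ nor $JZ$ has scaling operators $B'_c\in\G_c$, $c>0$, such that $B'_{ab}=B'_aB'_b$ for all $a,b>0$. No continuity or measurability in $c$ is assumed here.
\end{theorem}

In particular, the law $\lambda$ of $L(1)$ is full and infinitely divisible, and $\lambda^{*c}=B_c\lambda$ for all $c>0$, but $\lambda$ has no exponent. Here and below, $B\lambda$ denotes the image measure.

\begin{proof}
\emph{Step 1. The state space.} Let $Q$ be the law of a sequence $x=(x_0,x_1,\dots)$ of independent variables with $Q(x_k=j)=2^{-j}$, $j\geq1$. Let $\sigma$ be the left shift. Write $x|k=(x_0,\dots,x_{k-1})$, and let $[p]$ be the cylinder set of a finite word $p$. Let $E_k$ denote conditional expectation given $x|k$.

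In the complex Hilbert space with orthonormal basis $\{\delta_p\}$ indexed by finite words, put
$$v_x=\sum_{k\geq0}3^{-k}Q[x|k]^{-1/2}\delta_{x|k},\qquad e_x=v_x/\|v_x\|.$$
Since $x_0$ has mean $2$, the sum $\|v_x\|^2=\sum_k9^{-k}2^{x_0+\dots+x_{k-1}}$ is a.s.\ finite. Choose a Borel set $\X$ with $Q(\X)=1$ and $\sigma\X\subseteq\X$, such that each $x\in\X$ is not eventually periodic, has $\|v_x\|<\infty$, and has $e_x$ in the support of the law of the random vector $e_{\bullet}$.

Finitely many distinct sequences have distinct initial words of some common length. Hence the vectors $e_x$, $x\in\X$, are linearly independent over $\C$. We identify $H$ with their closed complex span, regarded as a real Hilbert space.

Let $\T$ be the unit circle, with uniform probability $d\zeta$. For $\ell>0$, $x\in\X$ and $\zeta\in\T$, define
$$\phi(x)=\pi\,5^{2^{x_0}},\qquad w(\ell,x,\zeta)=\ell^h\left(\zeta\,e_x+\zeta^5\ell^{\,i\phi(x)}e_{\sigma x}\right).$$
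The map $w$ is Borel and injective, so its range $\mathcal{W}$ is Borel. Let $\nu$ be the image under $w$ of $\ell^{-2}d\ell\,Q(dx)\,d\zeta$. Since $\|w\|\leq2\ell^h$ and $h>1/2$, it is a L\'evy measure. The change $\zeta\mapsto-\zeta$ shows that it is symmetric.

No nonzero continuous linear functional vanishes $\nu$--a.e. Indeed, if $\operatorname{Re}\langle w,g\rangle=0$ a.e., taking the first Fourier coefficient in $\zeta$ gives $\langle e_x,g\rangle=0$ a.s. The choice of $\X$ then gives $g=0$.

\emph{Step 2. The scaling operators.} Fix $c>0$, and consider the equation
\begin{equation}\label{ar}
a(\sigma x)=a(x)^5\,c^{\,i\phi(x)},\qquad a:\X\to\T.
\end{equation}
Let $\theta(x)\in(-\pi,\pi]$ be the argument of $c^{i\phi(x)}$; it depends only on $x_0$. Put
$$\psi_k(x)=-\sum_{j<k}5^{-j-1}\theta(\sigma^jx),\qquad\psi=\lim_{k\to\infty}\psi_k.$$
Then $\psi\circ\sigma=5\psi+\theta$, so $a=e^{i\psi}$ solves (\ref{ar}).

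We claim that $v_x\mapsto a(x)v_x$ extends to a bounded complex linear operator. For a finitely supported complex measure $m$ on $\X$, put $v_m=\int v_x\,m(dx)$ and $g_k^m(x)=m[x|k]/Q[x|k]$. Then
$$\|v_m\|^2=\sum_{k\geq0}u_k^2,\qquad u_k=3^{-k}\|g_k^m\|_{L^2(Q)}.$$
The function $\Delta_j=e^{i\psi_j}-e^{i\psi_{j-1}}$ depends only on $x|j$, and $|\Delta_j|\leq\pi5^{-j}$. Since $a=e^{i\psi_k}+\sum_{j>k}\Delta_j$,
$$g_k^{am}=e^{i\psi_k}g_k^m+\sum_{j>k}E_k(\Delta_jg_j^m).$$
Therefore
$$3^{-k}\|g_k^{am}\|_{L^2(Q)}\leq u_k+\pi\sum_{j>k}(3/5)^{j-k}u_j.$$
Young's inequality gives $\|v_{am}\|\leq(1+3\pi/2)\|v_m\|\leq6\|v_m\|$. The same bound holds with $\overline a$ in place of $a$.

Thus $B_ce_x=c^ha(x)e_x$ defines an invertible operator on $H$, with $\kappa(c^{-h}B_c)\leq6$. These operators commute. By (\ref{ar}),
\begin{equation}\label{equiv}
B_cw(\ell,x,\zeta)=w(c\ell,x,a(x)\zeta),\qquad\mbox{and hence}\quad B_c\nu=c\nu.
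\end{equation}

\emph{Step 3. The processes.} Let $L$ be the symmetric L\'evy process with L\'evy measure $\nu$ and no Gaussian part. It is proper by Step 1, and it satisfies (\ref{oss}) by (\ref{equiv}).

The second process is a superposition of pulses, in the spirit of \cite{CGM}. Let $\widetilde\Pi$ be a compensated Poisson measure on $\R\times(0,\infty)\times\X\times\T$, with intensity $du\,\ell^{-2}d\ell\,Q(dx)\,d\zeta$. Put
$$Z(t)=\int y_{u,\ell}(t)\,w(\ell,x,\zeta)\,d\widetilde\Pi,\qquad y_{u,\ell}(t)=\frac1\ell\int_0^t1_{[u,u+\ell]}(s)ds.$$
Since $\int y_{u,\ell}(t)^2du\leq t\min\{1,t/\ell\}$ and $1/2<h<1$, the integral exists in mean square. Translation invariance in $u$ gives stationary increments.

When $w\otimes w$ is averaged over $\zeta$, the cross terms vanish. The average over $(x,\zeta)$ is therefore $\ell^{2h}$ times a fixed trace class operator, which is injective by Step 1. The integral $\int y_{u,\ell}(t)^2\ell^{2h-2}du\,d\ell$ is a constant multiple of $t^{2h}$. With stationarity of the increments, this gives the covariance in (b), and $Z$ is proper.

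The map $(u,\ell,x,\zeta)\mapsto(cu,c\ell,x,a(x)\zeta)$ preserves the intensity, and $y_{cu,c\ell}(ct)=y_{u,\ell}(t)$. By (\ref{equiv}), $Z$ satisfies (\ref{oss}).

Now let $B$ be any scaling operator of ratio $c$ for $JL$ or for $JZ$. We claim that
\begin{equation}\label{levy}
BJ\nu=c\,J\nu.
\end{equation}
For $JL$, this is uniqueness of the L\'evy measure. For $JZ$, consider the process at rational times. Using a countable separating family of functionals, it is an infinitely divisible random sequence. Its L\'evy measure on the nonzero paths is determined by the finite--dimensional laws, and it is the image of the intensity under $(u,\ell,x,\zeta)\mapsto y_{u,\ell}(\cdot)Jw$.

Restrict the L\'evy measures of $BJZ$ and $JZ(c\,\cdot)$ to the paths which vanish on $[0,1]$ but not on $[0,2]$, and map each path to its limit at infinity. For $BJZ$, this selects $1\leq u<2$ and gives $BJ\nu$. For $JZ(c\,\cdot)$, it selects $c\leq u<2c$ and gives $cJ\nu$. This proves (\ref{levy}).

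\emph{Step 4. Every scaling operator comes from a solution of (\ref{ar}).} From now on we identify $H$ with the vector space $JH$ and omit $J$. Let $B$ be bounded, injective and real linear, with $B\nu=c\nu$. We show that
\begin{equation}\label{rigid}
B(ze_x)=c^ha(x)\,ze_x,\qquad z\in\C,\quad\mbox{for a.e. }x,
\end{equation}
where $a$ is measurable and solves (\ref{ar}) a.e.

Put $V_x=\C e_x+\C e_{\sigma x}$. A nonzero trigonometric polynomial $\operatorname{Re}(\alpha\zeta+\beta\zeta^5)$ has finitely many zeros. So, for fixed $\ell$ and $x$, the vectors $w(\ell,x,\zeta)$ with $\zeta$ in any infinite set span $V_x$ over $\R$.

Since $B\nu=c\nu$, for a.e.\ $x$ we have
\begin{equation}\label{inW}
Bw(\ell,x,\zeta)\in\mathcal{W}\quad\mbox{for a.e. }(\ell,\zeta).
\end{equation}
For such $x$, the space $BV_x$ is spanned by four elements of $\mathcal{W}$, so it lies in the complex span of finitely many $e_y$. By linear independence, it contains vectors of the form $w(\cdot,y,\cdot)$ for only finitely many $y$. For a suitable $\ell$, infinitely many $\zeta$ in (\ref{inW}) then correspond to the same $y$. Hence $BV_x=V_y$.

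If (\ref{inW}) holds for both $x$ and $\sigma x$, then
$$B(\C e_{\sigma x})=B(V_x\cap V_{\sigma x})=V_y\cap V_{y'}$$
for some $y,y'$. This space has real dimension two, so it is one of the lines $\C e_{y''}$. Taking $x=(1,x')$, we conclude that $B$ maps $\C e_{x'}$ onto such a line for a.e.\ $x'$. Thus, for a.e.\ $x$, there are a point $Sx\in\X$ and a real linear bijection $b_x$ of $\C$ with $B(ze_x)=b_x(z)e_{Sx}$.

Discard a null set so that all these properties hold along the forward orbit of each remaining $x$. Then $Sx\neq S\sigma x$, by injectivity, and
$$Bw(\ell,x,\zeta)=\ell^h\left\{b_x(\zeta)e_{Sx}+b_{\sigma x}(\zeta^5\ell^{\,i\phi(x)})e_{S\sigma x}\right\}.$$
By (\ref{inW}), the two coefficients have the same modulus. As functions of $\zeta$, their squared moduli have frequencies in $\{0,\pm2\}$ and $\{0,\pm10\}$, respectively. Both are therefore constant. Writing $b_x(z)=\alpha z+\beta\overline z$, this means that $\alpha\beta=0$. Hence
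$$b_x(\zeta)=\gamma(x)^ha(x)\zeta^{\epsilon(x)},\qquad\gamma(x)=\gamma(\sigma x)>0,\quad a(x)\in\T,\quad\epsilon(x)=\pm1.$$

Membership in $\mathcal{W}$ also requires either $Sx=\sigma S\sigma x$ or $S\sigma x=\sigma Sx$. In the first case, $\zeta^{\pm1}$ would be a constant multiple of $\zeta^{\pm25}$, which is impossible. So $S\sigma x=\sigma Sx$, and (\ref{inW}) becomes
$$a(\sigma x)\left(\zeta^5\ell^{\,i\phi(x)}\right)^{\epsilon(\sigma x)}=\left(a(x)\zeta^{\epsilon(x)}\right)^5\left(\gamma(x)\ell\right)^{i\phi(Sx)}.$$
By continuity, this holds for all $(\ell,\zeta)$. Comparing the dependence on $\zeta$ and on $\ell$ gives
$$\epsilon(x)=\epsilon(\sigma x),\qquad\phi(Sx)=\epsilon(\sigma x)\phi(x).$$
As $\phi$ is positive and determines the initial coordinate, $\epsilon(x)=1$ and $(Sx)_0=x_0$. Along the orbit, $(Sx)_k=(S\sigma^kx)_0=x_k$. Thus $Sx=x$.

Now $Be_x=\gamma(x)^ha(x)e_x$, so $\gamma$ and $a$ are measurable. By ergodicity of $\sigma$, the function $\gamma$ is a.s.\ constant. The last identity for $a$ reduces to (\ref{ar}) with $\gamma$ in place of $c$. As in (\ref{equiv}), $B\nu=\gamma\nu$, so $\gamma=c$. This proves (\ref{rigid}).

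\emph{Step 5. There is no one--parameter group.} Suppose that $B'_c\in\G_c$ and $B'_{ab}=B'_aB'_b$. Let $a_k$ be the function in (\ref{rigid}) for the operator $B'_c$ with $c=\exp(5^{-k})$, $k\geq0$. The group property gives $a_0=a_k^{5^k}$ a.s. Iterating (\ref{ar}) $k$ times,
$$a_k(\sigma^kx)=a_0(x)\prod_{j<k}\chi_j(x),\qquad\chi_j(x)=\exp\left(i\pi\,5^{\,2^{x_j}-j-1}\right).$$
The variables $x_0,\dots,x_{k-1}$ and $\sigma^kx$ are independent. Solving for $a_0$, we obtain
\begin{equation}\label{prod}
|E_ma_0|\leq\prod_{j=m}^{k-1}|E\chi_j|,\qquad0\leq m<k.
\end{equation}

Let $j\geq2$. If $2^{x_j}\geq j+1$, then $\chi_j=-1$, and this event has probability at least $1/(j+1)$. If $x_j=1$, then $\operatorname{Re}\chi_j>0$, and this event has probability $1/2$. With $\chi_j'$ an independent copy of $\chi_j$,
$$1-|E\chi_j|^2=\tfrac12E|\chi_j-\chi_j'|^2\geq\frac1{j+1}.$$
So the product in (\ref{prod}) tends to zero as $k\to\infty$. Hence $E_ma_0=0$ for every $m$, and martingale convergence gives $a_0=0$ a.s. This contradicts $|a_0|=1$.
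\end{proof}

\section{Final comments}\label{final}

Among separable Hilbert spaces, the theorems of Hudson--Mason and Sharpe hold exactly in finite dimension. For functional time series, the existence of a long--memory operator is therefore a restriction on the model. By Remark \ref{remincr}, the Gaussian sequence of Theorem \ref{thgauss} satisfies \textbf{Assumptions I--II}. Its spectral density operator varies regularly in the sense of (\ref{rv}), yet no operator power describes this variation.

On the other hand, Theorem \ref{thspec} supports the framework of \cite{RM}. Under \textbf{Assumptions I--II}, if the norming operators are self--adjoint and share a spectral family, a bounded self--adjoint long--memory operator exists. The power law is then obtained for local averages of the spectral density, with a trace class factor $\mathcal{M}$. We do not derive the pointwise relation assumed in \cite{RM}.

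The increments of the process $Z$ in Theorem \ref{thpois} have the covariances of a fractional Gaussian noise. A second--order analysis assigns to them the long--memory operator $(2h-1)I$, although no operator power describes the scaling of their law. Together with Theorem \ref{thexist}(iii), this example also shows that, of the two hypotheses on the scaling operators in \cite{MM}, commutativity can be dropped and positivity cannot simply be omitted.

Both processes in Theorem \ref{thpois} are non--Gaussian. We have not decided whether every full, stochastically continuous, Gaussian operator self--similar process acquires an exponent after a change of state space, as happens in Remark \ref{remnorm}.

\end{document}
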